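# Duality in constrained optimal investment and consumption problems: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein & Rogers (2005) state that, in an abstract model of investment and consumption on a cone in $\mathbb R^d$, the primal and dual value functions $u$ and $v$ are conjugate. We give a short proof that $v$ is the conjugate of $u$, under weaker hypotheses than theirs. It consists of minimising a smoothed dual problem and differentiating at the minimum. No minimax or separation theorem, weak topology, uniform integrability or Inada condition is used. The reverse identity, which recovers $u$ from $v$, does not follow from their hypotheses, as we show by an example. We prove it in the interior of the cone when $u$ is concave and increasing, and show that it holds on the whole cone if and only if $u$ is concave, increasing and upper semicontinuous.

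## 1 Introduction.

Many problems of optimal investment are solved by passing to a minimisation over state-price densities. Rogers (2001) gave a general method for finding this dual problem, and Klein & Rogers (2005) extended it to vector-valued wealth, so as to include the transaction costs model of Cvitanic & Karatzas (1996). Their Theorem 1 asserts that the two value functions, defined on a cone $C$ and its dual cone $C^*$, satisfy

$$v(y)=\sup_{x\in C}\,[\,u(x)-x\cdot y\,],\tag{1}$$

$$u(x)=\inf_{y\in C^*}\,[\,v(y)+x\cdot y\,].\tag{2}$$

Their proof follows Kramkov & Schachermayer (1999). The Minimax Theorem is applied on weak\*-compact sets of bounded claims, which requires a semicontinuity lemma. The truncation is then removed through four propositions, which include a comparison of truncated and full conjugates and a uniform integrability estimate. Five technical conditions on the utility support these steps. Another established route, taken in related models by Bellini & Frittelli (2002), Westray & Zheng (2010) and Campi & Owen (2011), is Fenchel or Lagrange duality on $L^\infty$. This passes through finitely additive measures, from which one would still have to return to the dual domain of Klein & Rogers.

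Here we prove (1) by calculus. We replace the conjugate of the utility by a function which is smooth, is bounded below by an integrable function, and has bounded gradient. The dual problem for this function has a minimiser. Minus the gradient at the minimiser is a bounded claim, and the first-order condition tells us its price. That claim is good enough to close the duality gap. Beyond the convergence theorems of integration we need only one fact about nested convex sets, which we prove in the Appendix. Of the five technical conditions, all that remains is that constant claims in the interior of $C$ have expected utility greater than $-\infty$.

The ingredients have a history. Obtaining a primal solution from the first-order condition of the dual problem is classical; see Karatzas, Lehoczky, Shreve & Xu (1991) and Kramkov & Schachermayer (1999), where the truncation also appears. The closest earlier use of quadratic smoothing is in Deelstra, Pham & Touzi (2001) and Bouchard, Touzi & Zeghal (2004), who construct primal optimisers under asymptotic elasticity conditions. A small shift into the interior of the cone occurs in Klein & Rogers (2005) and Campi & Owen (2011). The fact about nested sets is the convex compactness of Žitković (2010), which goes back to Komlós (1967), Buhvalov & Lozanovskii (1973) and Lemma A1.1 of Delbaen & Schachermayer (1994). Our contribution is to truncate, shift and smooth at the same time, so that the first-order condition needs no growth assumption and can replace the Minimax Theorem.

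Identity (2) needs a correction. The argument of Klein & Rogers addresses (1), and (2) is false under their hypotheses alone, because these do not force $u$ to be concave. We therefore prove (2) with an added assumption. It holds on $\operatorname{int}(C)$ if $u$ is concave and increasing, and on all of $C$ exactly when $u$ is concave, increasing and upper semicontinuous. Corollary 1 identifies the right-hand side of (2) on $\operatorname{int}(C)$ with no added assumption.

## 2 Two examples.

The first example shows why (2) must be qualified, and the second shows what is gained by weakening the conditions on the utility. We return to both in Section 4.

### 2.1 Example 1: two goods and no uncertainty

Let $C=C^*=\mathbb R^2_+$ and $U(a,b)=\sqrt a+\sqrt b$. An agent with endowment $x=(a,b)$ may consume any bundle in $[0,a]\times[0,b]$, except that if $a=b$ she can consume nothing. Thus $u=U$ off the diagonal and $u=0$ on it. The dual value at prices $y=(p,q)$ is

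$$v(p,q)=\frac1{4p}+\frac1{4q}.$$

At $x=(1,1)$ the left-hand side of (2) is $0$ and the right-hand side is $2$.

### 2.2 Example 2: Cvitanic & Karatzas (1996)

With proportional costs $\alpha,\beta\in(0,1)$, a position $x=(x^0,x^1)$ in cash and stock has liquidation value

$$\ell(x)=\min\{x^0+(1-\alpha)x^1,\ x^0+(1+\beta)x^1\},$$

and the solvency cone is $C=\{\ell\ge0\}$. Consumption of cash at rate $c$ at time $t$ has utility $U_t(c)$, where $U_t$ is concave, increasing and finite on $(0,\infty)$.

To apply an abstract theorem, $U_t$ must be extended to $C$. The obvious extension $U_t(\ell(x))$ is not strictly increasing in the order of $C$, so the theorem of Klein & Rogers does not admit it. They construct a different extension and verify seven conditions for it. With Theorem 1 below, the obvious extension can be used.

## 3 The general formulation.

Let $(S,\mathcal S,\mu)$ be a finite measure space. Let $C\subseteq\mathbb R^d$ be a closed convex cone such that both $C$ and $C^*=\{y: x\cdot y\ge0\ \forall x\in C\}$ have non-empty interior. Write $x\preceq x'$ when $x'-x\in C$; the word *increasing* refers to this order. Let $L^0_C$ and $L^0_{C^*}$ denote the measurable functions on $S$ with values in $C$ and $C^*$.

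We are given sets $\mathcal X(x)\subseteq L^0_C$ for $x\in C$ and $\mathcal Y(y)\subseteq L^0_{C^*}$ for $y\in C^*$, with unions $\mathcal X$ and $\mathcal Y$. We put $\Psi(f)=\{x\in C:f\in\mathcal X(x)\}$ and $\sup\emptyset=-\infty$. Keeping the labels of Klein & Rogers, we assume:

**(X2)** $\mathcal X(\lambda x)=\lambda\mathcal X(x)$ for $\lambda>0$;

**(X3)** if $f\in\mathcal X(x)$, $f'\in L^0_C$ and $f'\preceq f$, then $f'\in\mathcal X(x)$;

**(X4)** $\mathcal X$ contains a constant $x_0\in\operatorname{int}(C)$;

**(Y1), (Y2)** each $\mathcal Y(y)$ is convex, and closed under convergence in measure;

**(XY)** for $f\in\mathcal X$ and $y\in C^*$,
$$\sup_{g\in\mathcal Y(y)}\int f\cdot g\,d\mu=\inf_{x\in\Psi(f)}x\cdot y .$$

The utility is a function $U:S\times C\to[-\infty,\infty)$, with conjugate

$$V(s,z)=\sup_{x\in C}\,[\,U(s,x)-x\cdot z\,].$$

We abbreviate $s\mapsto U(s,f(s))$ to $U(f)$, and likewise for other integrands. We assume:

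**(U1)** $U(\cdot,x)$ is measurable for each $x\in C$;

**(U2)** each $U(s,\cdot)$ is concave and increasing on $C$, and finite on $\operatorname{int}(C)$;

**(I)** $\int U(x)^-\,d\mu<\infty$ for each constant $x\in\operatorname{int}(C)$;

**(F)** $\int V(g_0)^+\,d\mu<\infty$ for some $g_0\in\mathcal Y$.

The value functions are

$$u(x)=\sup_{f\in\mathcal X(x)}\int U(f)\,d\mu,\qquad v(y)=\inf_{g\in\mathcal Y(y)}\int V(g)\,d\mu .$$

By (U2), $U(s,\cdot)$ is continuous on $\operatorname{int}(C)$, and the supremum defining $V$ may be taken over a countable dense subset of $\operatorname{int}(C)$. So $V$ is jointly measurable, and $U(f)$ is measurable when $f$ takes values in $\operatorname{int}(C)$. For other $f\in\mathcal X$, measurability of $U(f)$ is presupposed by the definition of $u$, here as in Klein & Rogers.

**Remark.** Klein & Rogers do not list (I). Besides the other conditions above, they assume that $U(s,\cdot)$ is strictly increasing, that $\int U(f_0)\,d\mu>-\infty$ for some $f_0\in\mathcal X$, and the following.

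- (X1) Each $\mathcal X(x)$ is convex.
- (U3) There is a measurable selection $\nabla U$ of supergradients for which $\nabla U(\cdot,nx_0)$ is bounded in $L^1$ and tends to $0$ a.e.
- (U4) For some $x_*\in\operatorname{int}(C)$, the function $\lambda\mapsto\inf_sU(s,\lambda x_*)$ is finite on $(0,\infty)$ and has infinite slope at $0$.
- (U5) For some $\psi\in\mathcal X$ with values in $\operatorname{int}(C)$, the function $\sup_{z\in C}|\nabla U(\cdot,z+\varepsilon\psi)|$ is integrable for each $\varepsilon\in(0,1)$.
- (U6) $U(s,x)=o(|x|)$ as $|x|\to\infty$.
- (U7) $-\partial V(s,\cdot)$ is decreasing on $\operatorname{int}(C^*)$, for the orders of $C^*$ and $C$.

Every $x\in\operatorname{int}(C)$ dominates $\lambda x_*$ for small $\lambda>0$, so (U4) implies (I). Their hypotheses therefore imply ours.

We record three consequences of the assumptions. Choose $\delta>0$ so that $C$ contains the closed ball of radius $\delta$ about $x_0$. Then

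$$x\preceq\delta^{-1}|x|\,x_0\quad(x\in\mathbb R^d),\qquad \delta|z|\le x_0\cdot z\quad(z\in C^*).\tag{3}$$

(a) By (3) and (X2)–(X4), every bounded element of $L^0_C$ belongs to $\mathcal X$.

(b) By (XY), $M(y)\equiv\sup_{g\in\mathcal Y(y)}\int x_0\cdot g\,d\mu$ is a real number. So $\mathcal Y(y)$ is non-empty, and by (3) it is bounded in $L^1$.

(c) We have $U(f)\le V(g)+f\cdot g$. Taking $g=g_0$ shows that $U(f)^+$ is integrable for $f\in\mathcal X$. In particular, by (I), $U(\lambda x_0)$ is integrable for all $\lambda>0$. Taking $f=x_0$ then shows that $V(g)^-$ is integrable for $g\in\mathcal Y$. So $u$ and $v$ are well defined. Integrating the inequality and using (XY) gives

$$u(x)\le v(y)+x\cdot y\qquad(x\in C,\ y\in C^*),\tag{4}$$

and (F) then gives $u<\infty$.

**Theorem 1** *Assume (X2)–(X4), (Y1), (Y2), (XY), (U1), (U2), (I) and (F).*

*(i) For every $y\in C^*$,*
$$v(y)=\sup_{x\in C}\,[\,u(x)-x\cdot y\,].$$

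*(ii) If $u$ is concave and increasing on $C$, then for every $x\in\operatorname{int}(C)$,*
$$u(x)=\inf_{y\in C^*}\,[\,v(y)+x\cdot y\,].$$
*This identity holds for every $x\in C$ if and only if $u$ is concave, increasing and upper semicontinuous on $C$.*

**Proof.** (i) Fix $y\in C^*$, and put $w=\sup_{x\in C}[u(x)-x\cdot y]$ and $M=M(y)$. By (4) we need only show that $v(y)\le w$, and we may suppose that $w<\infty$.

Fix $\varepsilon>0$. For $n\ge1$ and $z\in\mathbb R^d$ define

$$W_n(s,z)=\max\Big\{\,U(s,x+\varepsilon x_0)-\frac{|x|^2}{n}-x\cdot z\ :\ x\in C,\ |x|\le n\Big\}.\tag{5}$$

This is the maximum of a continuous, strictly concave function over a compact convex set, so it is attained at a unique point $\xi_n(s,z)$. Since $x=0$ is allowed and $U$ is increasing,

$$U(s,\varepsilon x_0)\le W_n(s,z)\le W_{n+1}(s,z),\qquad \lim_nW_n(s,z)\ge V(s,z).\tag{6}$$

We use two elementary facts, both proved in the Appendix.

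**Proposition 1** *The function $W_n(s,\cdot)$ is convex and differentiable, with gradient $-\xi_n(s,\cdot)$. Both $W_n$ and $\xi_n$ are jointly measurable.*

**Proposition 2** *Let $K_1\supseteq K_2\supseteq\cdots$ be non-empty convex subsets of $L^0_{C^*}$ which are bounded in $L^1$ and closed under convergence in measure. Then $\bigcap_nK_n\ne\emptyset$.*

For $g\in\mathcal Y(y)$ put $J_n(g)=\int W_n(g)\,d\mu$. This is finite, because $W_n(g)$ lies between $U(\varepsilon x_0)$ and $U((\varepsilon+n/\delta)x_0)$. The level sets

$$K(n,a)=\{g\in\mathcal Y(y):J_n(g)\le a\}$$

are convex and bounded in $L^1$. They are closed in measure, by (Y2) and Fatou's lemma along an a.e. convergent subsequence, using the integrable lower bound in (6). Proposition 2, applied to the sets $K(n,\inf J_n+1/k)$, $k\ge1$, shows that $J_n$ has a minimiser $g_n\in\mathcal Y(y)$.

Put $f_n=\xi_n(g_n)$. For $g\in\mathcal Y(y)$, the function $t\mapsto J_n(g_n+t(g-g_n))$ on $[0,1]$ is least at $t=0$. We may differentiate under the integral sign, since the difference quotients are bounded by $n|g-g_n|$. This gives

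$$\int f_n\cdot g\,d\mu\le\int f_n\cdot g_n\,d\mu\qquad\text{for all }g\in\mathcal Y(y).\tag{7}$$

The claim $f=f_n+\varepsilon x_0$ is bounded, so it belongs to $\mathcal X$. For each $x\in\Psi(f)$ we have $\int U(f)\,d\mu\le u(x)\le w+x\cdot y$. Taking the infimum over these $x$, and using (XY) and then (7), we obtain

$$\int U(f)\,d\mu\ \le\ w+\sup_{g\in\mathcal Y(y)}\int f\cdot g\,d\mu\ \le\ w+\int f_n\cdot g_n\,d\mu+\varepsilon M.$$

But $W_n(g_n)\le U(f)-f_n\cdot g_n$ by (5). Therefore

$$J_n(g_n)\le w+\varepsilon M.$$

So the sets $K(n,w+\varepsilon M)$ are non-empty, and by (6) they decrease with $n$. By Proposition 2 they have a common element $h$. Monotone convergence and (6) give

$$v(y)\le\int V(h)\,d\mu\le\lim_nJ_n(h)\le w+\varepsilon M.$$

Letting $\varepsilon\downarrow0$ proves (i).

(ii) Write $\bar u$ for the right-hand side of (2), so that $u\le\bar u$ by (4). As an infimum of increasing affine functions, $\bar u$ is concave, increasing and upper semicontinuous. These properties are therefore necessary for $u=\bar u$ on $C$.

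Now let $u$ be concave and increasing, and choose $x_1\in\Psi(x_0)$. Any $x\in\operatorname{int}(C)$ dominates $\lambda x_1$ for small $\lambda>0$, so $u(x)\ge\int U(\lambda x_0)\,d\mu>-\infty$. Thus $u$ is finite on $\operatorname{int}(C)$ and has a supergradient $y$ at $x$, and $y\in C^*$ because $u$ is increasing. By (i), $v(y)=u(x)-x\cdot y$, whence $\bar u(x)=u(x)$.

Finally, for any $x\in C$ and $t>0$ we have $\bar u(x)\le\bar u(x+tx_0)=u(x+tx_0)$. If $u$ is upper semicontinuous, letting $t\downarrow0$ gives $\bar u(x)\le u(x)$. $\square$

**Remark.** The function $u$ is concave and increasing whenever

$$0\in\mathcal X(x)\quad\text{and}\quad\mathcal X(x)+\mathcal X(x')\subseteq\mathcal X(x+x')\qquad(x,x'\in C).\tag{8}$$

Indeed, (8) gives $\mathcal X(x)\subseteq\mathcal X(x+x')$. Together with (X2) it also gives $\lambda\mathcal X(x)+(1-\lambda)\mathcal X(x')\subseteq\mathcal X(\lambda x+(1-\lambda)x')$ for $0<\lambda<1$. When $C=\mathbb R_+$ and $\mathcal X(0)=\{0\}\subseteq\mathcal X(1)$, condition (8) follows from (X1) and (X2).

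Even when $u$ is not concave, the right-hand side of (2) is the value of a primal problem.

**Corollary 1** *Under the assumptions of Theorem 1, let $\hat{\mathcal X}(x)$ be the set of bounded $f\in L^0_C$ such that $\int f\cdot g\,d\mu\le x\cdot y$ for all $y\in C^*$ and $g\in\mathcal Y(y)$. Then for $x\in\operatorname{int}(C)$,*

$$\inf_{y\in C^*}\,[\,v(y)+x\cdot y\,]=\sup_{f\in\hat{\mathcal X}(x)}\int U(f)\,d\mu .$$

**Proof.** The sets $\hat{\mathcal X}(x)$ satisfy (X2) and (8). They satisfy (X3) because $\operatorname{int}(C^*)\neq\emptyset$ forces an element of $L^0_C$ dominated by a bounded one to be bounded. Every bounded $f\in L^0_C$ is in $\mathcal X$, and lies in $\hat{\mathcal X}(x)$ for each $x\in\Psi(f)$. This gives (X4) and the inequality $\ge$ in (XY) for the new sets, and the inequality $\le$ holds by definition. Now apply Theorem 1(ii) to these sets. $\square$

## 4 The examples concluded.

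### 4.1 Example 1: two goods and no uncertainty

We check that the example meets every hypothesis of Klein & Rogers. Let $S$ be one point of mass $1$, and let $\mathcal Y(y)=\{y\}$. Let $\mathcal X(a,b)=[0,a]\times[0,b]$ if $a\neq b$, and $\mathcal X(a,a)=\{0\}$.

Conditions (X1)–(X3), (Y1), (Y2), (U1) and the strict form of (U2) are clear, and $x_0=(1,1)\in\mathcal X(1,2)$ gives (X4). Every $x\in\Psi(f)$ dominates $f$, and $\Psi(f)$ contains points arbitrarily close to $f$. So both sides of (XY) equal $f\cdot y$.

Take $x_*=\psi=f_0=g_0=x_0$. The finiteness conditions are then clear, and (U3)–(U6) follow from

$$\nabla U(a,b)=\tfrac12(a^{-1/2},b^{-1/2}),\qquad U(\lambda x_0)=2\sqrt\lambda,\qquad 0\le U(x)\le2|x|^{1/2}.$$

Lastly, $-\nabla V(p,q)=\tfrac14(p^{-2},q^{-2})$ is decreasing, which is (U7). Hence (2) can fail under those hypotheses, even at an interior point.

Upper semicontinuity is not automatic either. Take the same $S$, with $C=\mathbb R_+$, $\mathcal X(x)=[0,x]$ and $\mathcal Y(y)=\{y\}$. Let $U(x)=\sqrt x$ for $x>0$ and $U(0)=-1$. Then $u=U$ is concave and increasing, but the right-hand side of (2) is $0$ at $x=0$.

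### 4.2 Example 2: Cvitanic & Karatzas (1996)

Put $U(t,x)=U_t(\ell(x))$ for $t<T$, where $T$ is the horizon. The function $\ell$ is concave and increasing on $C$, and positive on $\operatorname{int}(C)$, so (U2) holds at these times. If $f\preceq(c,0)$ then $\ell(f)\le c$, with equality when $f=(c,0)$. The extension therefore leaves the primal value unchanged.

Since $x-(\ell(x),0)\in C$, we have $x\cdot z\ge\ell(x)z^0$ for $z\in C^*$, with equality when $x^1=0$. Hence

$$V(t,z)=\sup_{c\ge0}\,[\,U_t(c)-cz^0\,]\qquad(z\in C^*).$$

This is the consumption term in the dual problem which Klein & Rogers derive by their Lagrangian calculation. Theorem 1(i) gives (1) for that problem, provided the terminal utility satisfies (U2) and the remaining assumptions hold. The assumptions on $\mathcal X$ and $\mathcal Y$, including (XY), do not involve the utility. They are treated in Section 4.2 of Klein & Rogers (2005), and we do not revisit them.

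## 5 Appendix: Proofs of auxiliary results.

**Proof of Proposition 1.** Suppress $s$ and $n$. As a maximum of affine functions, $W$ is convex. If $z_k\to z$, every limit point of the bounded sequence $\xi(z_k)$ is a maximiser in (5) for $z$. By uniqueness, $\xi$ is continuous. Using each of $\xi(z)$ and $\xi(z')$ as a trial point in the other's problem gives

$$-\xi(z)\cdot(z'-z)\le W(z')-W(z)\le-\xi(z')\cdot(z'-z),$$

so $\nabla W=-\xi$. The maximum in (5) is a supremum over a countable dense set, so $W$ is jointly measurable by (U1). So is $\xi$, as a limit of difference quotients. $\square$

**Proof of Proposition 2.** We adapt the midpoint argument of Delbaen & Schachermayer (1994). Let $B=\sup_{g\in K_1}\int|g|\,d\mu$, and set

$$\rho(z)=\sqrt{1+|z|^2},\qquad D(z,z')=\rho(z)+\rho(z')-2\rho\Big(\frac{z+z'}2\Big).$$

Since $\rho$ is strictly convex, $D\ge0$, with equality only when $z=z'$. The numbers $r_n=\inf_{g\in K_n}\int\rho(g)\,d\mu$ increase to a limit $r\le\mu(S)+B$. Choose $h_n\in K_n$ with $\int\rho(h_n)\,d\mu\le r_n+1/n$. For $m\ge n$ the midpoint of $h_n$ and $h_m$ lies in $K_n$, so

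$$\int D(h_n,h_m)\,d\mu\le r-r_n+2/n.$$

Given $R>\eta>0$, the function $D$ has a minimum $c>0$ on the compact set $\{|z|\le R,\ |z'|\le R,\ |z-z'|\ge\eta\}$. By Markov's inequality,

$$\mu(|h_n-h_m|\ge\eta)\le\frac{2B}{R}+\frac{r-r_n+2/n}{c}.$$

Letting $n\to\infty$ and then $R\to\infty$ shows that $(h_n)$ is Cauchy in measure. Its limit belongs to every $K_n$. $\square$
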